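# Self-Certifying Variational Inference for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference returns a lower bound on the evidence, but not the gap between that bound and the truth. Standard guarantees for the gap need an exponential moment of the log importance weight or a global constant of the unknown posterior. We show that for log-concave posteriors neither is needed. We bound the gap by an explicit functional that involves only expectations under the approximation, which need not be Gaussian, log-concave or accurate. At an optimum of any affinely invariant family, the Kullback–Leibler divergence is at most the Fisher divergence times the Poincaré constant *of the approximation*. For heavy-tailed approximations, polynomial moments can replace that constant. At the optimal Gaussian, the gap is at most $3/2$ times the variance of the log weight, in every dimension and however large that variance is. We derive bounds on posterior means and uncertainties, assemble them into a workflow, and work out two examples exactly.

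## 1 Introduction

A practitioner who fits an approximation $q$ to a posterior $\pi$ needs to know whether its means and uncertainties can be trusted. Huggins, Kasprzak, Campbell and Broderick (2020) asked for an answer that is rigorous, automated and cheap. Their bounds sandwich the log evidence $\log M$ between the evidence lower bound (ELBO) and the $\chi$ upper bound (CUBO).

The upper half of this sandwich is fragile. The CUBO is an exponential moment of the log importance weight, so it can be infinite or dominated by regions that simulation never visits. The resulting error bounds also grow exponentially with the width of the sandwich. This matters because, as Huggins et al. note, variational gaps range from about 1 to several hundred. Score-based bounds avoid exponential moments, but they contain curvature or mixing constants of the posterior. Huggins et al. identify those constants as the obstacle to automating them.

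In this paper we remove that obstacle for all log-concave posteriors. The first-order conditions that variational inference already enforces can take the place of the unknown constants. If $q$ is stationary for the ELBO under affine maps, then

$$
\mathrm{KL}(q\,\|\,\pi)\le C_q\;\mathbb E_q\Big|\nabla\log\frac q\pi\Big|^2, \tag{1}
$$

where $C_q$ is the Poincaré constant of $q$. This has the form of a log-Sobolev inequality for $\pi$, although $\pi$ need not satisfy one. If $q$ is also Gaussian, and $\pi^*$ denotes the unnormalized posterior, then

$$
\mathsf{ELBO}(q)\le\log M\le\mathsf{ELBO}(q)+\frac32\operatorname{Var}_q\Big(\log\frac{\pi^*}{q}\Big). \tag{2}
$$

Thus the noise in the usual ELBO estimator bounds the ELBO's own bias as an estimate of $\log M$.

We make three contributions. First, we prove a single inequality that holds for general $q$, stationary or not, and therefore covers mean-field families, mixtures and flows. Second, we derive computable forms of it, including (1), (2) and a bound requiring only polynomial moments. Third, we control posterior means and uncertainties. For Gaussian approximations we determine the worst-case growth of the standard deviation error up to the square root of a logarithm. Proofs are in the appendices.

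## 2 Preliminaries

**Bayesian inference.** Write $\pi^*=e^{-V}$, $M=\int\pi^*\in(0,\infty)$ and $\pi=\pi^*/M$. Throughout, $V:\mathbb R^d\to(-\infty,\infty]$ is convex. We assume neither smoothness nor strong convexity. Examples include logistic, Poisson and quantile regression with Gaussian or Laplace priors.

**Variational inference.** Let $h$ denote differential entropy. Then

$$
\mathsf{ELBO}(q)=h(q)-\mathbb E_qV=\log M-\mathrm{KL}(q\,\|\,\pi).
$$

Every approximation $q$ is assumed to have finite second moments and finite Fisher information, with $\mathbb E_q|V|<\infty$ and $\mathbb E_q|\nabla V|^2<\infty$. We write $\theta\sim q$, $m=\mathbb E\theta$, $\psi=-\nabla\log q$ and $\|g\|_p=(\mathbb E|g(\theta)|^p)^{1/p}$. Integration by parts gives $\mathbb E\psi=0$ and $\mathbb E\,\psi(\theta)(\theta-m)^\top=I$. The vector $Z\sim\mathcal N(0,I)$ is independent of $\theta$.

**Stationarity.** Define

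$$
b=\mathbb E\,\nabla V(\theta),\qquad A=\mathbb E\,\nabla V(\theta)(\theta-m)^\top .
$$

These are the ingredients of the reparameterization gradient. We call $q$ *stationary* if $b=0$ and $A=I$. This is the first-order condition for the ELBO under affine perturbations of $\theta$, so it applies to any family with a final affine layer. For a mean-field family with free locations and scales, the corresponding condition is $b=0$ and $A_{ii}=1$.

**Observable discrepancies.** The Fisher divergence and the log-weight variance are

$$
F=\mathbb E_q|\nabla\log(q/\pi)|^2,\qquad \sigma^2=\operatorname{Var}_q\log(\pi^*/q).
$$

Neither involves $M$. The Poincaré constant $C_q$ is the least $C$ such that $\operatorname{Var}_q\varphi\le C\,\mathbb E_q|\nabla\varphi|^2$ for all smooth $\varphi$. For a product measure it is the largest of the constants of the factors.

### 2.1 Previous work on bounding the variational gap

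**Evidence bounds and diagnostics.** The CUBO is due to Dieng et al. (2017). The Pareto diagnostic of Yao et al. (2018) is heuristic. The upper bounds of Grosse et al. (2015) need an exact posterior draw, and the Wasserstein bounds of Biswas and Mackey (2024) need a Markov chain that converges to the posterior.

**Score-based bounds.** If $\nabla^2V\succeq\kappa I$, then $\mathrm{KL}(q\,\|\,\pi)\le F/(2\kappa)$ (Bakry and Émery, 1985). Stein discrepancy bounds likewise depend on constants of the target (Gorham et al., 2019). The modified log-Sobolev inequality of Gentil (2008) has no such constant, but it involves the Legendre transform of $V$.

**The log-weight variance.** Salimans and Knowles (2013) proposed $\sigma^2/2$ as an estimate of the gap. Dehaene (2019) analyzed it for Laplace approximations of log-concave posteriors, with error terms that depend on the dimension and on third derivatives. A theorem of Chen (2023), refining Paouris and Valettas (2018), gives $\mathrm{KL}\le\sigma^2/2$ when $q$ is Gaussian and the ratio $\pi/q$ is log-concave. At a stationary Gaussian, that hypothesis forces $\pi=q$.

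## 3 Error bounds via score residuals

Log-concavity alone does not make $F$ or $\sigma^2$ a certificate. Each of the two stationarity conditions matters.

**Proposition 3.1** (Arbitrarily poor approximation). *Let $q=\mathcal N(0,1)$. Among log-concave posteriors with $\sigma^2\le F\le3$:*

- *(A) the KL divergence and the variance error are unbounded, even if $b=0$;*
- *(B) the KL divergence and the mean error are unbounded, even if $A=1$.*

Our main result shows that location and linear scale are the only obstructions. Remove them from the posterior score by defining the *residual*

$$
g=A^{-1}(\nabla V-b)-\psi .
$$

Each coordinate of $g$ is orthogonal in $L^2(q)$ to all affine functions. At a stationary point, $g=\nabla\log(q/\pi)$. We measure $g$ by how well it can be predicted from a noisy copy of $\theta$:

$$
\mathcal S_q(g)=\frac12\int_0^\infty N(t)\,dt,\qquad N(t)=\mathbb E\,\big|\mathbb E[g(\theta)\mid\theta+\sqrt t\,Z]\big|^2 .
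$$

The *certificate* of $q$ is

$$
\Gamma(q)=\operatorname{tr}A-d-\log|\det A|+\mathcal S_q(g),
$$

with $\Gamma(q)=\infty$ if $A$ is singular.

**Theorem 3.2.** *For every log-concave posterior $\pi$ and every approximation $q$,*

$$
\mathrm{KL}(q\,\|\,\pi)+\log\int e^{\,b\cdot(x-m)}\,\pi(dx)\le\Gamma(q). \tag{3}
$$

*In particular, if $b=0$, then $\mathsf{ELBO}(q)\le\log M\le\mathsf{ELBO}(q)+\Gamma(q)$. If $q$ is stationary, then*

$$
\mathrm{KL}(q\,\|\,\pi)\le\mathcal S_q\big(\nabla\log(q/\pi)\big).
$$

The posterior enters $\Gamma(q)$ only through its score at draws from $q$. The certificate vanishes when $q=\pi$. It may be computed in any affine coordinates, for instance those that whiten $q$.

**Remark 3.3** (Inexact optimization). It is not necessary to achieve $b=0$. Suppose approximations $q_i$ and probability weights $w_i$ satisfy $\sum_iw_ib_i=0$. Then (3) and Hölder's inequality give

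$$
\log M\le\sum_iw_i\{\mathsf{ELBO}(q_i)+b_i\cdot m_i+\Gamma(q_i)\}.
$$

Theorem 4.4 treats a single inexact Gaussian.

**Remark 3.4** (Heavy-tailed posteriors). Suppose $\pi^*=W^{-n}$ with $W>0$ convex and $n\ge d+1$. Then $\tau^{n-d-1}e^{-\tau W(z/\tau)}$ is log-concave on $\mathbb R^d\times(0,\infty)$. Its integral is $M\int_0^\infty\tau^{n-1}e^{-\tau}d\tau$, and under it $z/\tau$ has law $\pi$. Theorem 3.2 applies to this augmented model.

## 4 A workflow for self-certified variational inference

### 4.1 Computable forms of the certificate

For a general centered function, $N(t)$ can decay like $1/t$, and $\mathcal S_q$ is then infinite. Orthogonality to linear functions improves the decay to $1/t^2$.

**Theorem 4.1.** *The residual satisfies*

$$
N(t)\le\frac{\|g\|_2^2}{(1+t/(2C_q))^2}\qquad\text{and}\qquad N(t)\le\frac{8\,\|\theta-m\|_8^4\,\|g\|_4^2}{t^2}. \tag{4}
$$

*Consequently,*

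$$
\mathcal S_q(g)\le\min\big\{C_q\|g\|_2^2,\ \ 3\,\|\theta-m\|_8^2\,\|g\|_4^2\big\}.
$$

*In particular, (1) holds for every stationary $q$.*

The second bound applies to the Student-$t$ families recommended by Huggins et al. (2020), which have no Poincaré inequality. For Gaussians, the variance of the log weight can replace its gradient.

**Theorem 4.2.** *Let $q$ be Gaussian, and use coordinates in which $q=\mathcal N(0,I)$. Then $A$ is symmetric. Suppose $A\succeq\lambda I$ with $0<\lambda\le1$. Let $\sigma_{\rm res}^2$ be the variance left after regressing the log weight on quadratic polynomials. Then*

$$
\Gamma(q)\le\operatorname{tr}A-d-\log\det A+\frac{3\sigma_{\rm res}^2}{2\lambda^2}\le\frac{3\sigma^2}{2\lambda^2}.
$$

*If $q$ is stationary, then $\mathrm{KL}(q\,\|\,\pi)\le\min\{3\sigma^2/2,\ F/2\}$.*

Here $A=\mathbb E_q\nabla^2V$. So $\lambda$ is an *average* curvature, which can be estimated from draws of $q$. The minimum curvature of $V$ may be zero.

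### 4.2 Means and uncertainties

The second term of (3) lets a deliberately displaced approximation certify an exponential moment of the posterior. Fix a direction $v$ and a number $\rho>0$. Fit $q_\pm$ to the tilted targets $\pi^*(x)e^{\pm\rho v\cdot x}$, so that $b_\pm=\pm\rho v$. Write $m_\pm$ and $\Gamma_\pm$ for their means and certificates, and $m_\pi$ for the posterior mean.

**Corollary 4.3.** *The posterior mean satisfies*

$$
v\cdot m_--\frac{\Gamma_-}{\rho}\ \le\ v\cdot m_\pi\ \le\ v\cdot m_++\frac{\Gamma_+}{\rho}.
$$

*If $q$ has $b=0$ and certificate $\Gamma$, then the 1-Wasserstein distance between the laws of $v\cdot x$ under $q$ and $\pi$ is at most*

$$
\bar w=\Big\{v\cdot(m_+-m_-)+\frac{3+2\log(e^{\Gamma_+}+e^{\Gamma_-})}{\rho}\Big\}\Big(\Gamma+\sqrt{\Gamma/2}\Big).
$$

*Their mean absolute deviations differ by at most $2\bar w$.*

For Gaussians, $\sigma$ controls the summaries without any refitting, and approximate stationarity suffices.

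**Theorem 4.4.** *For each $\lambda\in(0,1]$ there are constants $c,C>0$, depending only on $\lambda$, with the following property. Let $q=\mathcal N(0,I)$ and $\ell=\sqrt{\log(2+\sigma)}$. If $A\succeq\lambda I$ and $|b|\le c/\ell$, then $\mathrm{KL}(q\,\|\,\pi)\le C\sigma^2$ and*

$$
|m_\pi|+\sup_{|v|=1}\big|\operatorname{sd}_\pi(v\cdot x)-1\big|\le C\,(\sigma+\sigma^2)\,\ell .
$$

The growth in $\sigma$ is optimal up to the factor $\ell$.

**Proposition 4.5.** *There are universal constants $c,C>0$ such that, for all large $k$, some log-concave posterior on $\mathbb R^{k+1}$ has the following properties. The approximation $\mathcal N(0,I)$ is stationary, $\sigma^2\le Ck$, and one coordinate has posterior standard deviation at least $ck$.*

### 4.3 The workflow

> **Algorithm 1: Self-certified variational inference**
>
> 1. Maximize the ELBO and whiten the result $q$.
> 2. Estimate $b$ and $A$. Account for any remaining $b\ne0$ by Remark 3.3.
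> 3. Bound $\Gamma(q)$ by Theorem 4.1 or 4.2, or estimate it by paired draws.
> 4. If $\Gamma(q)$ is too large, enlarge the family and return to step 1.
> 5. Report the interval for $\log M$, and apply Corollary 4.3 to the summaries of interest.

For the paired draws in step 3, sample $t$ uniformly on $[0,T]$ and set $x=\theta+\sqrt tZ$. Then sample $\theta'$ from the density proportional to $q(\theta')e^{-|x-\theta'|^2/(2t)}$. This step does not involve the posterior. It is explicit for Gaussian mixtures and one-dimensional for mean-field families.

The statistic $\frac T2\,g(\theta)\cdot g(\theta')$ is unbiased for $\frac12\int_0^TN$, and its variance is at most $T^2\|g\|_4^4/4$. The rest of the integral is bounded by (4).

Like the ELBO, the certificates are population quantities, and confidence statements about their estimates require moment bounds. Only polynomial moments are involved. No importance weight is exponentiated.

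## 5 Two case studies

### 5.1 Case study #1: mean-field approximation of a correlated Gaussian

Let $\pi$ be Gaussian, and let $q$ be its optimal mean-field approximation. After whitening $q$, the matrix $A$ is the posterior precision and has unit diagonal. Also $g=0$. Therefore

$$
\Gamma(q)=-\log\det A=2\,\mathrm{KL}(q\,\|\,\pi)
$$

for every dimension and correlation structure.

Let $s_v$ be the posterior standard deviation of $v\cdot x$. The tilted fits are translates of $q$ by $\pm\rho A^{-1}v$. With $\rho=\sqrt\Gamma/s_v$, Corollary 4.3 gives an interval for the mean of half-width $2s_v\sqrt\Gamma$. By comparison, the polynomial-moment 2-Wasserstein bound of Huggins et al. (2020), with a mean-field ELBO, contains a factor of at least $(e^{\Gamma}-1)^{1/4}$.

### 5.2 Case study #2: exponential tails

Let $\alpha=1/\mathbb E|Z_1|\approx1.253$ and $V(x)=\alpha\|x\|_1$. This posterior satisfies no log-Sobolev inequality, and the CUBO is infinite for every Gaussian. The approximation $\mathcal N(0,I)$ is stationary, and direct integration gives the following values.

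| Quantity | Exact value | Per coordinate |
|---|---|---|
| True gap | $(\frac12-2\log\alpha)\,d$ | 0.048 |
| Heuristic $\sigma^2/2$ | $\frac12(\alpha^2-\frac32)\,d$ | 0.035 |
| Certificate $3\sigma^2/2$ | $\frac32(\alpha^2-\frac32)\,d$ | 0.106 |

The certificate is within a factor of $2.2$ of the truth. The heuristic is not an upper bound, and the best possible constant in (2) lies between $0.68$ and $1.5$.

## 6 Conclusion

For log-concave posteriors, variational inference can bound its own error using expectations under its own output. The resulting gap certificate also provides a stopping rule for methods that grow a mixture or a flow.

Some shape assumption is unavoidable, since draws from $q$ can miss a distant mode. Our results do not cover general hierarchical or multimodal models, including the two examples studied by Huggins et al. (2020). We leave open the best constant in (2) and whether the logarithm in Theorem 4.4 is needed.

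## Appendix A. A correlation–entropy inequality

Theorem 3.2 follows from convexity and the next inequality, which has no shape assumptions and may be useful outside Bayesian inference.

**Theorem A.1.** *Let $q$ have finite second moments and finite Fisher information, and let $\psi=-\nabla\log q$. Let $\nu$ be a compactly supported density with finite entropy. There is a coupling of $\theta\sim q$ and $Y\sim\nu$ such that, for every centered $g\in L^2(q;\mathbb R^d)$,*

$$
\mathbb E\big[(\psi+g)(\theta)\cdot(Y-\theta)\big]\ge h(\nu)-h(q)-\mathcal S_q(g).
$$

For $g=0$, this is the classical tangent inequality for entropy, which also holds for the optimal transport coupling. The same comparison of entropy with correlation underlies the theory of moment measures (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016). What we need is an explicit price for perturbing the score.

To obtain it, we drive two stochastic localization processes (Eldan, 2013) with the same Brownian motion, as in Klartag and Lehec (2025) and Alberts et al. (2025). The entropy calculation is in the spirit of the Gaussian ones of Lehec (2013) and Mikulincer (2019).

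*Proof.* **The coupling.** Let $\xi_s=s\theta+B_s$, where $B$ is a Brownian motion independent of $\theta$. Let $\mathcal F_s$ be the filtration of $\xi$. The law of $\theta$ given $\mathcal F_s$ depends only on $\xi_s$. By the innovation theorem (Liptser and Shiryaev, 2001, Ch. 7),

$$
W_s=\xi_s-\int_0^s\mathbb E[\theta\mid\mathcal F_r]\,dr
$$

is an $\mathcal F$-Brownian motion. Define

$$
\mu(s,z)=\frac{\int y\,e^{z\cdot y-s|y|^2/2}\,\nu(dy)}{\int e^{z\cdot y-s|y|^2/2}\,\nu(dy)} .
$$

This function is bounded and uniformly Lipschitz in $z$, because $\nu$ has compact support. Hence

$$
d\xi'_s=\mu(s,\xi'_s)\,ds+dW_s,\qquad\xi'_0=0,
$$

has a unique strong solution. By the innovation theorem for $\nu$ and uniqueness in law, $\xi'$ is distributed as the observation process of a draw from $\nu$. So $Y=\lim_{s\to\infty}\xi'_s/s$ exists and has law $\nu$. The Markov property gives $\mathbb E[Y\mid\mathcal F_s]=\mu(s,\xi'_s)$.

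**The displacement.** For $t>0$, put $x_t=t\,\xi_{1/t}$ and $y_t=t\,\xi'_{1/t}$. Their laws are $q_t=q*\mathcal N(0,tI)$ and $\nu_t=\nu*\mathcal N(0,tI)$. By Tweedie's formula,

$$
\psi_t:=-\nabla\log q_t(x_t)=\frac{x_t-\mathbb E[\theta\mid\mathcal F_{1/t}]}t,\qquad
\phi_t:=-\nabla\log\nu_t(y_t)=\frac{y_t-\mathbb E[Y\mid\mathcal F_{1/t}]}t .
$$

Since $\nabla q_t=(\nabla q)*\mathcal N(0,tI)$, we also have $\psi_t=\mathbb E[\psi(\theta)\mid\mathcal F_{1/t}]$. The Brownian motion cancels in the difference

$$
e_t:=y_t-x_t=t\int_0^{1/t}\mathbb E[Y-\theta\mid\mathcal F_r]\,dr .
$$

Differentiating gives $de_t/dt=\phi_t-\psi_t$. In $L^2$, we have $e_t\to Y-\theta$ as $t\to0$. We also have $e_t\to\mathbb E(Y-\theta)$ as $t\to\infty$, since the conditional means tend to the unconditional means as $r\to0$.

**The entropy balance.** Let $g_t=\mathbb E[g(\theta)\mid\mathcal F_{1/t}]$, so that $N(t)=\mathbb E|g_t|^2$. For $0<\varepsilon<T$, conditioning under the integral gives

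$$
\mathbb E\big[(\psi+g)(\theta)\cdot(e_\varepsilon-e_T)\big]=\int_\varepsilon^T\mathbb E\big[(\psi_t+g_t)\cdot(\psi_t-\phi_t)\big]\,dt .
$$

Pointwise,

$$
2(\psi_t+g_t)\cdot(\psi_t-\phi_t)=|\psi_t|^2-|\phi_t|^2-|g_t|^2+|\psi_t-\phi_t+g_t|^2 .
$$

Drop the last square. De Bruijn's identity states that $\frac d{dt}h(q_t)=\frac12\mathbb E|\psi_t|^2$, and similarly for $\nu_t$. Therefore

$$
\mathbb E\big[(\psi+g)(\theta)\cdot(e_\varepsilon-e_T)\big]\ge h(\nu_\varepsilon)-h(q_\varepsilon)+h(q_T)-h(\nu_T)-\mathcal S_q(g).
$$

Let $\varepsilon\to0$ and $T\to\infty$. The contribution of $e_T$ vanishes because $\psi+g$ is centered. Both $h(q_T)$ and $h(\nu_T)$ equal $h(\mathcal N(0,TI))+O(1/T)$, since convolution increases entropy and Gaussians maximize it for a given covariance. Finally, $h(\nu_\varepsilon)\ge h(\nu)$ and $h(q_\varepsilon)\to h(q)$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

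The Gaussian Poincaré inequality gives $\sigma^2\le F$.

For (A), take $\pi=\mathcal N(0,s^2)$ with $s\to\infty$. Then $b=0$ and $F=(1-s^{-2})^2\le1$, while the variance and the KL divergence diverge.

For (B), take $V(x)=\alpha|x|-\tau x$, with $\alpha$ as in Section 5.2 and $\tau\uparrow\alpha$. Then $A=1$ and $F=\alpha^2-1+\tau^2<3$. The ELBO does not depend on $\tau$, while $M$ and $m_\pi$ diverge. ∎

### B.2 Proof of Theorem 3.2

Assume $\Gamma(q)<\infty$, and translate so that $m=0$. Put $\tilde V(x)=V(x)-b\cdot x$. Then

$$
\mathbb E\tilde V(\theta)=\mathbb EV(\theta),\qquad\nabla\tilde V=A(\psi+g),\qquad\mathbb E\,\nabla\tilde V(\theta)\cdot\theta=\operatorname{tr}A .
$$

For large $n$, let $M_n=\int_{|x|\le n}e^{-\tilde V}$, and let $X$ have density $e^{-\tilde V}/M_n$ on that ball. Then

$$
\log M_n=h(X)-\mathbb E\tilde V(X),
$$

and all three terms are finite.

Couple $\theta$ with $Y=A^\top X$ by Theorem A.1. Since $\mathbb E(\psi+g)(\theta)\cdot\theta=d$,

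$$
\mathbb E\,\nabla\tilde V(\theta)\cdot X=\mathbb E(\psi+g)(\theta)\cdot Y\ge d+h(X)+\log|\det A|-h(q)-\mathcal S_q(g).
$$

Convexity gives $\tilde V(X)\ge\tilde V(\theta)+\nabla\tilde V(\theta)\cdot(X-\theta)$ almost surely. Taking expectations,

$$
\mathbb E\tilde V(X)\ge\mathbb EV(\theta)+h(X)-h(q)-\Gamma(q).
$$

Hence $\log M_n\le\mathsf{ELBO}(q)+\Gamma(q)$. By monotone convergence, $M_n\to M\int e^{b\cdot x}\pi(dx)$. This proves (3). ∎

### B.3 Proof of Theorem 4.1

**The Poincaré bound.** Write $C=C_q$, which we may assume finite. By summing over coordinates, it suffices to treat a scalar $g$ orthogonal to the affine functions.

Let $G_t(x)=\mathbb E[g(\theta)\mid x_t=x]$, with $x_t$ as in Appendix A. This function is smooth, and $G_t(x_t)$ is a square-integrable martingale as $t$ decreases. Its quadratic variation gives

$$
-N'(t)=\mathbb E|\nabla G_t(x_t)|^2\quad\text{for almost every }t. \tag{5}
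$$

Fix such a $t$ and write $P\varphi(\theta)=\mathbb E_Z\,\varphi(\theta+\sqrt tZ)$. Expanding in Hermite polynomials of $Z$ shows that

$$
t\,|\nabla P\varphi|^2\le\operatorname{Var}(\varphi(x_t)\mid\theta)\le\frac t2\big(P|\nabla\varphi|^2+|P\nabla\varphi|^2\big). \tag{6}
$$

For $w\in L^2(q_t)$, the Poincaré inequality, the left side of (6) and the law of total variance give

$$
\operatorname{Var}_q(Pw)\le\frac Ct\big\{\operatorname{Var}_{q_t}w-\operatorname{Var}_q(Pw)\big\}.
$$

Rearranging yields the known contraction (see Chen et al., 2022)

$$
\operatorname{Var}_q(Pw)\le\frac C{C+t}\operatorname{Var}_{q_t}w. \tag{7}
$$

Now suppose $\mathbb E_{q_t}\nabla\varphi=0$. Use the law of total variance, the right side of (6) and the Poincaré inequality. Then apply (7) to each coordinate of $\nabla\varphi$. This gives

$$
\operatorname{Var}_{q_t}\varphi\le\frac t2\,\mathbb E_{q_t}|\nabla\varphi|^2+\Big(\frac t2+C\Big)\mathbb E_q|P\nabla\varphi|^2\le\Big(\frac t2+C\Big)\mathbb E_{q_t}|\nabla\varphi|^2 .
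$$

Take $\varphi(x)=G_t(x)-x\cdot\mathbb E_{q_t}\nabla G_t$. The variable $G_t(x_t)$ is centered and uncorrelated with $x_t$, because $g$ is orthogonal to affine functions. Hence $N(t)\le\operatorname{Var}_{q_t}\varphi$. Also $\mathbb E_{q_t}|\nabla\varphi|^2\le\mathbb E_{q_t}|\nabla G_t|^2$. By (5),

$$
N(t)\le-(C+t/2)\,N'(t).
$$

Integrating, and using $N(0+)\le\|g\|_2^2$, gives the first bound in (4).

**The moment bound.** Take $m=0$, and assume $K=\|\theta\|_8^4\|g\|_4^2$ is finite. Write $\mathbb E_s$ for expectation given $\mathcal F_s$, and define

$$
D_s=\operatorname{Cov}_s(g,\theta),\qquad\Sigma_s=\operatorname{Cov}_s(\theta),\qquad T_s=\mathbb E_s\big[(g-\mathbb E_sg)\otimes(\theta-\mathbb E_s\theta)^{\otimes2}\big].
$$

The filtering equation is $d\,\mathbb E_s\varphi=\operatorname{Cov}_s(\varphi,\theta)\,dW_s$ (Liptser and Shiryaev, 2001, Ch. 8). Apply it to $g$, $\theta$ and $g\theta^\top$. Itô's product rule then gives

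$$
d\,\mathbb E_sg=D_s\,dW_s,\qquad dD_s=T_s\,dW_s-D_s\Sigma_s\,ds .
$$

Both processes start at zero, by orthogonality. Since $\Sigma_s\succeq0$, the drift of $D_s$ can only decrease its Hilbert–Schmidt norm. Itô's formula, localization and Fatou's lemma give

$$
\mathbb E\|D_s\|_{\rm HS}^2\le\int_0^s\mathbb E\|T_r\|_{\rm HS}^2\,dr .
$$

By Cauchy–Schwarz and Jensen's inequality,

$$
\mathbb E\|T_r\|_{\rm HS}^2\le\mathbb E\big[\mathbb E_r|g|^2\;\mathbb E_r|\theta-\mathbb E_r\theta|^4\big]\le16K .
$$

Thus $N(t)=\int_0^{1/t}\mathbb E\|D_s\|_{\rm HS}^2\,ds\le8K/t^2$.

Integrating the first bound in (4) gives $\mathcal S_q(g)\le C_q\|g\|_2^2$. Integrating $\min\{\|g\|_4^2,\ 8K/t^2\}$ gives $\mathcal S_q(g)\le\sqrt8\,\|\theta\|_8^2\|g\|_4^2$. ∎

### B.4 Proof of Theorem 4.2

Up to a constant, the log weight is $f(x)=|x|^2/2-V(x)$. Let $f=\sum_kf_k$ be its Hermite expansion. Then

$$
\nabla f_1=-b,\qquad\nabla f_2=(I-A)x,\qquad g=-A^{-1}\sum_{k\ge3}\nabla f_k .
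$$

In particular $A$ is symmetric, and $\|f_2\|_2^2=\frac12\|A-I\|_{\rm HS}^2$.

Conditioning on $\theta+\sqrt tZ$ preserves the orthogonality of different degrees. It multiplies the squared norm in degree $j$ by $(1+t)^{-j}$. The field $\nabla f_k$ has degree $k-1$ and squared norm $k\|f_k\|_2^2$. Therefore

$$
\mathcal S_q(g)=\frac12\sum_{k\ge3}\frac{\|A^{-1}\nabla f_k\|_2^2}{k-2}\le\frac1{2\lambda^2}\sum_{k\ge3}\frac k{k-2}\|f_k\|_2^2\le\frac{3\sigma_{\rm res}^2}{2\lambda^2}.
$$

For $a\ge\lambda$ we have $a-1-\log a\le(a-1)^2/(2\lambda)$. Hence $\operatorname{tr}A-d-\log\det A\le\|f_2\|_2^2/\lambda$. Since $\|f_2\|_2^2+\sigma_{\rm res}^2\le\sigma^2$, both bounds on $\Gamma(q)$ follow.

At a stationary point we may take $\lambda=1$, and the displayed equality also gives $\mathcal S_q(g)\le F/2$. Apply Theorem 3.2. ∎

### B.5 Proof of Corollary 4.3

The KL divergence is nonnegative, so (3) gives

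$$
\int e^{\pm\rho v\cdot(x-m_\pm)}\,\pi(dx)\le e^{\Gamma_\pm}.
$$

Jensen's inequality yields the interval for the mean. With $z_0=v\cdot(m_++m_-)/2$, adding the two bounds gives

$$
\int e^{\rho|v\cdot x-z_0|}\,\pi(dx)\le e^{\rho v\cdot(m_+-m_-)/2}\big(e^{\Gamma_+}+e^{\Gamma_-}\big).
$$

Bolley and Villani (2005, Corollary 2.3) prove that, with $\delta=\mathrm{KL}(\mu\,\|\,\nu)$,

$$
\mathcal W_1(\mu,\nu)\le\frac2\rho\Big(\frac32+\log\int e^{\rho|z-z_0|}\,\nu(dz)\Big)\Big(\delta+\sqrt{\delta/2}\Big).
$$

Apply this to the two marginals, for which $\delta\le\Gamma$ by data processing. The last claim is the bound $|\Delta\mathrm{MAD}|\le2\mathcal W_1$ of Huggins et al. (2020). ∎

### B.6 Proof of Theorem 4.4

The plan is to apply Theorem 3.2 to slightly displaced Gaussians in every direction. Constants $C$ depend only on $\lambda$. Center $f=|x|^2/2-V$, so that $\|f\|_2=\sigma$. Then $|b|=\|f_1\|_2\le\sigma$. If $\sigma=0$, then $\pi=q$, so assume $\sigma>0$. Fix a unit vector $v$ and write $z=v\cdot x$.

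**Step 1: little curvature lies in the tails.** For a unit vector $u$, let $\kappa_u=q\,\partial_{uu}V$, in the sense of distributions. By convexity this is a nonnegative measure. Its total mass is $u^\top Au\ge\lambda$.

For $L\ge2$, choose a smooth $\eta(z)\in[0,1]$ that vanishes on $|z|\le L-1$ and equals one on $|z|\ge L$. Its first two derivatives can be bounded by a universal constant. Two integrations by parts give

$$
\int\eta\,d\kappa_u=\mathbb E_q\eta-\mathbb E_q\Big[f\,\big\{((u\cdot x)^2-1)\eta-2(u\cdot x)\partial_u\eta+\partial_{uu}\eta\big\}\Big].
$$

By Hölder's inequality, this is at most $C(1+\sigma)\,q(|z|\ge L-1)^{1/4}$. So for some $L\le C\ell$, independent of $u$ and $v$,

$$
\kappa_u(|z|\ge L)\le0.1\lambda,\qquad\kappa_u(|z|<L)\ge0.9\lambda. \tag{8}
$$

**Step 2: displaced Gaussians.** Let $0\le a\le a_0:=1/(4L)$ and $s^2=1-a^2$. Obtain $q_a$ from $q$ by replacing the law of $z$ with $\mathcal N(a,s^2)$. Its density with respect to $q$ is

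$$
\omega_a(z)=\frac1s\exp\Big\{\frac12-\frac{(1-az)^2}{2s^2}\Big\}.
$$

We have $\omega_a\le2$ everywhere and $\omega_a\ge0.7$ on $|z|\le L$. By (8), the average Hessian of $V$ under $q_a$, after whitening, is at least $0.63\,s^2\lambda I\succeq\lambda I/2$.

The log weight of $q_a$ is $f-\log\omega_a$, up to a constant. Under $q_a$, these two terms have variances at most $2\sigma^2$ and $a^2$.

Put $p_a=\mathbb E_{q_a}\nabla V$ and $K(p)=\log\int e^{p\cdot x}\pi(dx)$. Integration by parts and Cauchy–Schwarz give $v\cdot p_a\le a+2\sigma$. Since $q_a$ has mean $av$, Theorems 3.2 and 4.2 give

$$
K(p_a)\le a\,v\cdot p_a+\frac6{\lambda^2}(\sqrt2\,\sigma+a)^2\le C_1(\sigma^2+a^2), \tag{9}
$$

where $C_1$ depends only on $\lambda$.

**Step 3: the slopes surround a ball.** Differentiating in $a$ and integrating by parts gives

$$
\frac d{da}\,v\cdot p_a=\int\omega_a(z)\,\frac{1-az}{s^2}\,d\kappa_v .
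$$

The integrand is at least $1/2$ on $|z|\le L$, and at least $-1/s^2\ge-2$ everywhere. By (8), the derivative is at least $\lambda/4$. Hence $v\cdot p_a\ge v\cdot b+\lambda a/4$.

The set $\{p:K(p)\le C_1(\sigma^2+a^2)\}$ is closed and convex. By (9), its support function in every direction $v$ is at least $v\cdot b+\lambda a/4$. It therefore contains the ball of radius $\lambda a/4$ around $b$.

Set $r=\lambda a_0/8$, and choose the constant $c$ of the theorem so that $r\ge c/\ell$. Then $|b|\le r$. For $|w|\le r$, taking $a=4|w-b|/\lambda\le a_0$ gives

$$
K(w)\le C(\sigma^2+|w|^2). \tag{10}
$$

**Step 4: conclusions.** Convexity and $K(0)=0$ give $-K(b)\le K(-b)$. By (3), Theorem 4.2 and (10),

$$
\mathrm{KL}(q\,\|\,\pi)\le\frac{3\sigma^2}{2\lambda^2}+K(-b)\le C\sigma^2 .
$$

Jensen's inequality and (10), with $|w|=\min\{\sigma,r\}$, give $|m_\pi|\le C(\sigma+\sigma^2\ell)$.

Taking $w=\pm rv$ in (10) and integrating the resulting exponential tail bound gives

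$$
(\mathbb E_\pi z^4)^{1/4}\le C(1+\sigma^2)\ell .
$$

This proves the standard deviation bound when $\sigma\ge1$. When $\sigma\le1$, Cauchy–Schwarz gives

$$
|\mathbb E_\pi z^2-1|\le\Big\{\int(\sqrt\pi-\sqrt q)^2\Big\}^{1/2}(2\mathbb E_\pi z^4+6)^{1/2}\le C\sqrt{\mathrm{KL}(q\,\|\,\pi)}\le C\sigma .
$$

Together with the bound on the mean, this gives $|\operatorname{sd}_\pi z-1|\le|\operatorname{Var}_\pi z-1|\le C\sigma$. ∎

### B.7 Proof of Proposition 4.5

For $(x,y)\in\mathbb R^k\times\mathbb R$, set

$$
V(x,y)=\alpha_1\|x\|_1+\alpha_2\max\{|y|,S(x)\},\qquad S(x)=\varepsilon(|x|^2-1.1k),
$$

where $\varepsilon>0$ is a constant chosen below. This function is convex and even in each coordinate. So for $q=\mathcal N(0,I)$, we have $b=0$ and $A$ is diagonal.

The event $E=\{S>|y|\}$ has $q$-probability tending to zero. With $\alpha$ as in Section 5.2,

$$
A_{yy}=\alpha_2\,\mathbb E_q[\,|y|\,1_{E^c}],\qquad A_{ii}=\frac{\alpha_1}{\alpha}+2\varepsilon\alpha_2\,\mathbb E_q[x_1^21_E].
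$$

Choose $\alpha_2$, and then $\alpha_1$, so that $A=I$. Both tend to $\alpha$ as $k\to\infty$. Since $|\nabla V|\le\alpha_1\sqrt k+\alpha_2(1+2\varepsilon|x|)$, we have $\sigma^2\le F\le Ck$.

Let $Q$ be the product Laplace law with density proportional to $e^{-\alpha_1\|x\|_1}$. Its coordinates have second moment $2/\alpha_1^2\to1.27\ldots$. By a Chernoff bound and Chebyshev's inequality, for large $k$,

$$
Q(|x|^2\le1.2k)\le e^{-c_0k},\qquad Q(|x|^2\le1.4k)\ge\tfrac12,
$$

where $c_0>0$ is universal.

Integrating out $y$ shows that the $x$-marginal of $\pi$ is proportional to $Q$ times a weight between $e^{-\alpha_2\max(S,0)}$ and $1$. Therefore

$$
\pi(|x|^2\le1.2k)\le2\exp(-c_0k+0.3\,\alpha_2\varepsilon k).
$$

This tends to zero when $\varepsilon=c_0$. So $S\ge0.1\varepsilon k$ with posterior probability tending to one.

Given such an $x$, the density of $y$ is constant on $[-S,S]$. Hence $|y|\ge S/2$ with conditional probability at least $1/2$. Since $\mathbb E_\pi y=0$, we conclude that $\operatorname{sd}_\pi(y)\ge ck$. ∎
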